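# One Comparison Suffices: A Short Proof of the DiPOD Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

DiPOD trains a diffusion policy by alternating self-distillation with proxy policy-gradient steps. Its main theorem, due to Jiang et al., bounds the gain of each update and shows that a stable point has a small gradient and a nearly tight evidence lower bound (ELBO). The original proof first solves the self-distillation problem over the whole model class. We show that this step can be removed. A single comparison with a tight copy of the reference policy, together with the standard ascent inequality, gives every conclusion with the same constants. We also verify the theorem's estimator assumption for FPO and SPG in one calculation, with a smaller constant for SPG.

## 1 Introduction

Policy gradients need the log-likelihood of an action, which a diffusion policy cannot evaluate cheaply. Methods such as FPO [2] and SPG [3] use an evidence bound in its place. Jiang et al. [1] observed that training can loosen this bound and thereby bias the gradient. Their algorithm, DiPOD, counters this by repeatedly maximizing the ELBO on the policy's own samples.

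Their main theorem [1, Theorem C.8, summarized there as Theorem 3.1] has two sides. **(A)** An update raises the expected return unless the true gradient is small relative to the on-policy ELBO gap. **(B)** At a stable point of the algorithm with $\varepsilon$-optimal self-distillation, the gap is at most $\varepsilon$ and the gradient is $O(\sqrt\varepsilon)$.

> We prove the full theorem from **two displayed lines and no auxiliary lemma**. The proof never determines the optimal value of the self-distillation objective (Appendix A.2).

The original argument is already elementary, and we keep its standard ascent computation. What we remove is its longest part, the analysis of the self-distillation optimum, along with the separate argument for stable points.

This note contributes the following.

- A **shorter proof** of the DiPOD theorem, with no added hypothesis and no loss in constants (Theorem A.6).
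- A **single bias estimate** for FPO and SPG, which needs only a second moment of the advantage (Proposition A.5). The main proof does not depend on it.
- An **example** showing that the on-policy gap in (A) cannot be replaced by a multiple of $\varepsilon$ (Section 4).

### 1.1 Related Work

**RL with evidence bounds.** FPO [2] differentiates the ELBO, and SPG [3] switches to an upper bound on samples with negative advantage. The algorithm, assumptions and theorem studied here are from [1], which contains the only earlier proof we know. Ayed et al. [4] bound the error of the ELBO gradient in masked diffusion models by a different quantity, a $\chi^2$ divergence between distributions of reveal orders.

**Comparison arguments.** Testing a near-maximizer against one well-chosen competitor is the "basic inequality" of M-estimation [5]. Gassiat and Le Corff [6] apply M-estimation to maximizers of the ELBO. We use this classical idea in place of Lemma C.7 of [1].

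**Biased gradients.** Our ascent inequality is the one in [1], and is a noiseless case of Lemma 2 of Ajalloeian and Stich [7]. Bounding the gradient of a smooth nonnegative surrogate error by its value is also standard; see Mairal [8, proof of Proposition 2.1] and [1, Proposition C.6]. We derive both where they are used.

## 2 Preliminaries

**Policies and Returns.** We work in a fully observable Markov decision process with policies $\pi_\theta(a|o)$, $\theta\in\mathbb R^n$. A *run* of $\pi_\theta$ is a random trajectory generated by it. As in [1], there are two settings.

- In the episodic setting, a run starts from a fixed initial law. Its normalized discounted occupancy measure is $d_\theta$, and its expected discounted reward is $\mathcal J(\theta)$.
- In the continuing setting, $d_\theta$ is the unique stationary distribution and a run starts from it. Its expected reward per step is $\mathcal J(\theta)$.

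In both, a run almost surely avoids any given $d_\theta$-null set. We write $\rho_\theta(o,a)=d_\theta(o)\pi_\theta(a|o)$.

**Variational Bounds.** The evidence lower and upper bounds are

$$
\mathrm{ELBO}_\theta=\log\pi_\theta-\mathcal D^{\mathrm L}_\theta,
\qquad
\mathrm{EUBO}_\theta=\log\pi_\theta+\mathcal D^{\mathrm U}_\theta,
\tag{1}
$$

where the gaps $\mathcal D^{\mathrm L}_\theta$ and $\mathcal D^{\mathrm U}_\theta$ are nonnegative functions of $(o,a)$. For a distribution $\mu$ of such pairs, put

$$
F_\mu(\theta)=\mathbb E_\mu[\mathrm{ELBO}_\theta],\qquad
D^{\mathrm L}_\mu(\theta)=\mathbb E_\mu[\mathcal D^{\mathrm L}_\theta],\qquad
D^{\mathrm U}_\mu(\theta)=\mathbb E_\mu[\mathcal D^{\mathrm U}_\theta].
$$

The expectations that occur are finite, as is implicit in [1]. We use Gibbs' inequality: $\mathrm{KL}(p\|q)\ge0$, with equality only if $p=q$.

**The DiPOD Cycle.** A gradient estimator $g_\theta(o,a)$ has expected update $G(\theta)=\mathbb E_{\rho_\theta}[g_\theta]$. A cycle starting at $\theta$ first *self-distills*: it finds $\bar\theta$ maximizing $F_{\rho_\theta}$ to within $\varepsilon$. It then moves to

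$$
\theta^+=\bar\theta+\eta\,G(\bar\theta).
$$

The gap of the distilled model on its own samples is $\bar\varepsilon=D^{\mathrm L}_{\rho_{\bar\theta}}(\bar\theta)$.

## 3 Method

### 3.1 The Detour through the Optimal Value

Write $\mu=\rho_\theta$. Self-distillation promises that $F_\mu(\bar\theta)$ is within $\varepsilon$ of $\sup F_\mu$, and Lemma C.7 of [1] uses this promise by computing the supremum. It bounds $F_\mu$ over all parameters, using both $\mathcal D^{\mathrm L}\ge0$ and Gibbs' inequality. It then shows that the bound is attained, and finally expands $F_\mu(\bar\theta)$.

However, the promise is only ever used to bound $F_\mu(\bar\theta)$ from *below*. An upper bound on $\sup F_\mu$ contributes nothing to that.

### 3.2 Comparing with a Tight Copy

Realizability supplies a *tight copy* $\theta^\dagger$ of the current policy, whose ELBO equals $\log\pi_\theta$ on-policy. The single inequality

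$$
F_\mu(\theta^\dagger)-F_\mu(\bar\theta)\le\varepsilon
$$

is already the required estimate. By (1), its left side is the KL divergence between the two policies plus the expected ELBO gap.

This argument uses strictly less than the original. It concerns only $\theta^\dagger$ and $\bar\theta$, and it does not need the ELBO to be a lower bound. It therefore applies even to surrogates for which the intermediate formula $\sup F_\mu=\mathbb E_\mu[\log\pi_\theta]$ of [1] is false.

Stable points need no argument of their own, because a distillation step that returns its input is in particular policy preserving.

**Theorem 3.1 (Informal; Jiang et al.).** *With a small step size, an update raises the return whenever the true gradient is larger than a fixed multiple of $\sqrt{\bar\varepsilon}$. If distillation is exact or preserves the policy, then $\bar\varepsilon\le\varepsilon$ and the whole cycle gains as much as its update. At a stable point, the gradient is $O(\sqrt\varepsilon)$ and the on-policy gap is at most $\varepsilon$.*

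Appendix A gives the precise statement and its proof.

## 4 A Two-Bit Example

The informal Theorem 3.1 of [1] uses the threshold $O(\sqrt\varepsilon)$ for every update. Their formal Theorem C.8 uses $\sqrt{\bar\varepsilon}$ unless distillation preserves the policy, a distinction they discuss in Remark C.5. The following example shows that the distinction is necessary, so the formal version is the one to prove.

**Setup.** Consider a one-step task with one observation, actions $a=(a_1,a_2)\in\{0,1\}^2$, and reward $a_1$. Let $s$ be the logistic function. At the parameter $(x,y,z)$, the two bits are independent with means $s(x)$ and $s(z)$, and

$$
\mathcal D^{\mathrm L}(a)=\tfrac12a_1a_2(x-y)^2 .
$$

This is a true variational gap. To see this, add a latent bit that is $0$ with probability $e^{-\mathcal D^{\mathrm L}(a)}$ given $a$, and take the point mass at $0$ as variational posterior.

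We use the FPO estimator. Since $\mathcal J=s(x)$, Assumption A.1 holds with $L_{\mathcal J}=1$. The advantage $a_1-s(x)$ lies in $[-1,1]$ and the gap is $2$-smooth, so Proposition A.5 gives Assumption A.2 with $c_g=2$. The tight copy $(x,x,z)$ gives Assumption A.3. The first coordinate of the expected update is

$$
G_x=s'(x)-\mathbb E\big[(a_1-s(x))a_1a_2\big](x-y)=s'(x)\big(1-s(z)(x-y)\big).
$$

**Results.** Given $\varepsilon>0$, choose $p\in(0,1)$ with $-\log(1-p)<\varepsilon$. For $\delta\in(0,1)$, set

$$
\theta=\big(0,\,0,\,s^{-1}(\delta)\big),\qquad
\bar\theta=\big(0,\,-2/p,\,s^{-1}(p)\big).
$$

By (1) and Gibbs' inequality, the suboptimality of $\bar\theta$ for $F_{\rho_\theta}$ is at most

$$
\mathrm{KL}\big(\mathrm{Ber}(\delta)\,\|\,\mathrm{Ber}(p)\big)+\delta/p^2 .
$$

This tends to $-\log(1-p)$ as $\delta\to0$, so $\bar\theta$ satisfies Assumption A.4 for small $\delta$. Yet $\|\nabla\mathcal J(\bar\theta)\|=1/4$ and $G_x(\bar\theta)=-1/4$. The update therefore lowers the return for every $\eta>0$, however small $\varepsilon$ is. This is consistent with Theorem A.6, because here $\bar\varepsilon=1/p$.

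## 5 Conclusion

The DiPOD guarantee follows from one comparison with a tight copy and one completed square. The optimal value of self-distillation plays no part. Like the original theorem, the result concerns the idealized cycle with one expected update, and it does not cover the regularized implementation used in the experiments of [1].

## Appendix A: Theoretical Analysis

### A.1 Setup and Assumptions

The following are Assumptions C.1–C.4 of [1], in the notation of Section 2. We omit two clauses that the theorem does not need: the policy-gradient formula and pointwise adequacy of the estimator.

**Assumption A.1 (Smoothness).** For all $\phi,\phi'$ in the region that the algorithm visits,

$$
\mathcal J(\phi')\ge\mathcal J(\phi)+\langle\nabla\mathcal J(\phi),\phi'-\phi\rangle-\tfrac{L_{\mathcal J}}2\|\phi'-\phi\|^2 .
$$

**Assumption A.2 (Estimator Bias).** There is a constant $c_g\ge0$ such that, at every parameter $\phi$ visited,

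$$
\|G(\phi)-\nabla\mathcal J(\phi)\|\le c_g\sqrt{D^{\mathrm L}_{\rho_\phi}(\phi)} .
$$

The equivalent form in [1] says that a gap of at most $t$ implies a bias of at most $c_g\sqrt t$.

**Assumption A.3 (Realizability).** Each reference parameter $\theta$ has a tight copy $\theta^\dagger$. That is, $\pi_{\theta^\dagger}(\cdot|o)=\pi_\theta(\cdot|o)$ for $d_\theta$-almost every $o$, and $\mathcal D^{\mathrm L}_{\theta^\dagger}=0$ holds $\rho_\theta$-almost surely.

**Assumption A.4 (Self-Distillation Oracle).** Given $\theta$, self-distillation returns $\bar\theta$ with $F_{\rho_\theta}(\bar\theta)\ge F_{\rho_\theta}(\phi)-\varepsilon$ for every $\phi$.

We first check Assumption A.2 for the two standard estimators. Let $A$ be the advantage function of $\pi_\theta$. FPO uses $g_\theta=A\nabla\mathrm{ELBO}_\theta$. SPG does the same where $A\ge0$, and uses $A\nabla\mathrm{EUBO}_\theta$ where $A<0$.

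**Proposition A.5 (Bias of FPO and SPG).** *Suppose that $\nabla\mathcal J(\theta)=\mathbb E_{\rho_\theta}[A\nabla\log\pi_\theta]$ and $\mathbb E_{\rho_\theta}[A^2]\le\sigma^2$. Suppose that, for each $(o,a)$, the lower gap is $L_{\mathrm L}$-smooth on $\mathbb R^n$ and, in the case of SPG, the upper gap is $L_{\mathrm U}$-smooth. Then*

$$
\|G(\theta)-\nabla\mathcal J(\theta)\|^2\le
\begin{cases}
2\sigma^2L_{\mathrm L}D^{\mathrm L}_{\rho_\theta}(\theta)&\text{for FPO},\\[3pt]
2\sigma^2\big(L_{\mathrm L}D^{\mathrm L}_{\rho_\theta}(\theta)+L_{\mathrm U}D^{\mathrm U}_{\rho_\theta}(\theta)\big)&\text{for SPG}.
\end{cases}
$$

*Proof.* For each $(o,a)$, fix the bound that $g_\theta(o,a)$ uses. Let $f$ be its gap as a function of the parameter, and let $\ell>0$ be its smoothness constant. By (1), $g_\theta-A\nabla\log\pi_\theta=\pm A\nabla f(\theta)$. Nonnegativity and smoothness give

$$
0\le f\big(\theta-\nabla f(\theta)/\ell\big)\le f(\theta)-\|\nabla f(\theta)\|^2/(2\ell).
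$$

By Cauchy–Schwarz, the squared bias is therefore at most $\sigma^2\,\mathbb E_{\rho_\theta}\|\nabla f(\theta)\|^2\le2\sigma^2\,\mathbb E_{\rho_\theta}[\ell f(\theta)]$. Finally, $\ell f(\theta)$ equals $L_{\mathrm L}\mathcal D^{\mathrm L}_\theta$ for FPO and is at most $L_{\mathrm L}\mathcal D^{\mathrm L}_\theta+L_{\mathrm U}\mathcal D^{\mathrm U}_\theta$ for SPG. ∎

If $|A|\le A_{\max}$, this recovers the FPO constant $c_g=A_{\max}\sqrt{2L_{\mathrm L}}$ of [1]. For SPG, under their condition $D^{\mathrm U}_{\rho_\theta}(\theta)\le C_{\mathrm U}D^{\mathrm L}_{\rho_\theta}(\theta)$, it gives $c_g=A_{\max}\sqrt{2L_{\mathrm L}+2C_{\mathrm U}L_{\mathrm U}}$ in place of $A_{\max}\big(\sqrt{2L_{\mathrm L}}+\sqrt{2C_{\mathrm U}L_{\mathrm U}}\big)$.

### A.2 Performance Guarantee

**Theorem A.6 (DiPOD guarantee [1, Theorem C.8]).** *Let Assumptions A.1–A.4 hold and let $0<\eta\le1/L_{\mathcal J}$. Every cycle $\theta\to\bar\theta\to\theta^+$ has the following properties, where $\bar\varepsilon=D^{\mathrm L}_{\rho_{\bar\theta}}(\bar\theta)$.*

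**(a)** *The distillation step satisfies*

$$
\mathbb E_{o\sim d_\theta}\Big[\mathrm{KL}\big(\pi_\theta(\cdot|o)\,\|\,\pi_{\bar\theta}(\cdot|o)\big)\Big]+D^{\mathrm L}_{\rho_\theta}(\bar\theta)\le\varepsilon .
$$

**(b)** *The update satisfies*

$$
\mathcal J(\theta^+)\ge\mathcal J(\bar\theta)+\frac\eta2\Big(\|\nabla\mathcal J(\bar\theta)\|^2-c_g^2\,\bar\varepsilon\Big).
$$

*In particular, $\mathcal J(\theta^+)>\mathcal J(\bar\theta)$ whenever $\|\nabla\mathcal J(\bar\theta)\|>c_g\sqrt{\bar\varepsilon}$.*

**(c)** *If $\varepsilon=0$ or $\rho_{\bar\theta}=\rho_\theta$, then $\bar\varepsilon\le\varepsilon$ and $\mathcal J(\bar\theta)=\mathcal J(\theta)$. In this case $\mathcal J(\theta^+)>\mathcal J(\theta)$ whenever $\|\nabla\mathcal J(\bar\theta)\|>c_g\sqrt\varepsilon$.*

**(d)** *If $\theta$ is stable, meaning that $\bar\theta=\theta$ and $\mathcal J(\theta^+)\le\mathcal J(\theta)$, then*

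$$
\|\nabla\mathcal J(\theta)\|\le c_g\sqrt\varepsilon
\qquad\text{and}\qquad
D^{\mathrm L}_{\rho_\theta}(\theta)\le\varepsilon .
$$

*Proof.* **(a)** The tight copy has $\mathrm{ELBO}_{\theta^\dagger}=\log\pi_\theta$, $\rho_\theta$-almost surely. So Assumption A.4 with $\phi=\theta^\dagger$ reads

$$
\varepsilon\ \ge\ \mathbb E_{\rho_\theta}\big[\log\pi_\theta-\mathrm{ELBO}_{\bar\theta}\big]
\ =\ \mathbb E_{\rho_\theta}\Big[\log\frac{\pi_\theta}{\pi_{\bar\theta}}\Big]+D^{\mathrm L}_{\rho_\theta}(\bar\theta).
$$

**(b)** Write $v=\nabla\mathcal J(\bar\theta)$ and $G=G(\bar\theta)$. Assumption A.1 with $\eta L_{\mathcal J}\le1$, followed by Assumption A.2, gives

$$
\mathcal J(\theta^+)-\mathcal J(\bar\theta)\ \ge\ \eta\langle v,G\rangle-\frac\eta2\|G\|^2
\ =\ \frac\eta2\big(\|v\|^2-\|G-v\|^2\big)
\ \ge\ \frac\eta2\big(\|v\|^2-c_g^2\,\bar\varepsilon\big).
$$

**(c)** Under either hypothesis, $\pi_{\bar\theta}(\cdot|o)=\pi_\theta(\cdot|o)$ for $d_\theta$-almost every $o$; when $\varepsilon=0$, this is (a) with Gibbs' inequality. A run of $\pi_\theta$ almost surely avoids the exceptional set, so by induction on time it is also a run of $\pi_{\bar\theta}$ (a stationary one, in the continuing setting). Hence $\rho_{\bar\theta}=\rho_\theta$ and $\mathcal J(\bar\theta)=\mathcal J(\theta)$. Now (a) reads $\bar\varepsilon\le\varepsilon$, and (b) gives the improvement.

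**(d)** This is (c) with $\bar\theta=\theta$, its last sentence read in contrapositive. ∎
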